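# Min-Cut Bounds on Continuous Treatment Effects in Confounded Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partial identification of an interventional mean in an arbitrary acyclic causal diagram when a hidden confounder may act on every variable. All variables lie in $[0,1]$, and those other than the outcome have positive conditional densities. The outcome's response functions are Lipschitz, and every other variable has its own Lipschitz bound on how the confounder tilts its density. We characterize the largest width of the sharp identified set over all observational laws. For all values of the constants, it equals an explicit combination of minimum cuts of the diagram, up to a factor that depends only (exponentially) on the number of variables. When the Lipschitz constants are small, it is exactly twice one minimum cut, up to a second-order error. In that regime we also find the exact leading constant near every given system of observed propensities. Finally, when the hidden causes are independent and act with strength $\gamma$, the worst-case width has order $\gamma^2$ if the diagram contains a pattern we call a fan, and is $O(\gamma^3)$ otherwise.

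## 1 Introduction

Whether a causal effect can be recovered from observational data can be read from a causal diagram (Tian and Pearl, 2002; Shpitser and Pearl, 2006). The answer rests on certain confounding arrows being exactly absent. An analyst is more often prepared to say that a hidden cause acts strongly on some variables and weakly on others. The effect is then usually not identifiable, and the graphical criteria do not say by how much it can vary.

**Example 1.** Consider $X\to M_1\to M_2\to Y$, with a hidden $U$ acting on all four variables. Its effect on $Y$ is unrestricted, and the mean of $Y$ is $1$-Lipschitz in $M_2$. It tilts the densities of $X,M_1,M_2$ with strengths $\delta,\delta,\delta^2$, where $\delta\le1$. Any valid interval that uses only the law of $(X,Y)$ has worst-case width at least $\delta/80$ (App. B.3). Once the mediators are used, the identified set has width $O(\delta^2)$ at every observational law (Thm. 4). Raising the third strength to $\delta$ brings the worst case back to order $\delta$. Lowering it to zero leaves it at order $\delta^2$. ∎

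Three lines of work bound non-identifiable effects. *Sensitivity models* limit the hidden influence on treatment assignment (Rosenbaum, 1989; Frauen et al., 2023; Dalal and Tchetgen Tchetgen, 2025). *Optimization-based* methods handle general diagrams and return numerical bounds (Zhang et al., 2022; Zeitler and Silva, 2022; Tan et al., 2024). *Smoothness* bounds limit how fast counterfactual means vary (Kim et al., 2018; Zhang, 2026). App. A gives more detail.

Our starting point is Zhang (2026). For one confounded treatment–outcome pair, that paper finds the best way to combine two steps: moving the intervened treatment at a response cost, and moving the received treatment at a selection cost. With Euclidean costs and a flat regression, the width is governed by the smaller of two Lipschitz constants. This is the minimum cut of a network with two links in series. We show that minimum cuts govern every diagram, with sharpness taken over the structural models themselves.

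We make three contributions, all under (A1)–(A3) below.

1. *The order of the identified set.* An explicit formula approximates the effect to within a combination $\Omega$ of minimum cuts (Thm. 3). The worst-case width of the identified set is $\Omega$, up to factors depending only on the number of variables (Thm. 4). No constant needs to be small.
2. *Sharp constants.* For small Lipschitz constants, we find the exact leading term of the worst-case width near any observed propensities (Thm. 5). Its supremum is twice a minimum cut, by max-flow min-cut duality (Thm. 6).
3. *Which non-identifiable effects matter most.* For independent, uniformly weak hidden causes, a simple graphical criterion decides whether the worst-case width is of leading order (Thm. 8).

All proofs are in App. B.

**Notations.** We write $a\wedge b=\min\{a,b\}$ and $\bar a=a\wedge1$, and set $0\cdot\infty=0$. The relation $a\asymp b$ means that each side is at most a multiple of the other, with the multiple depending only on the number of variables.

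## 2 Lipschitz Continuity in Causal Diagrams

Fix a directed acyclic graph on $V=\{1,\dots,n\}$, numbered in topological order, together with a childless outcome $Y$. Vertex $j$ carries a variable $V_j\in[0,1]$. The treatments form a nonempty set $X\subseteq V$, and $S=V\setminus X$. The graph may contain covariates, instruments, mediators and time-varying treatments.

A model consists of a hidden variable $U$ with an arbitrary law, *latent propensities* $f_j(v_j\mid v_{\mathrm{pa}(j)},u)$, and a law for $Y$ given its parents and $U$. The mean of the last is the *response function* $h_u(v)$. All functions are jointly measurable. Each density $f_j$ is continuous in $v$ and lies between two positive constants, which may depend on the model and appear in none of our bounds. We assume the following.

**(A1)** *(Bounded outcome.)* $Y\in[0,1]$, and $|h_u(v)-h_{u'}(v)|\le\gamma_Y$ for all $u,u',v$. Here $\gamma_Y\in[0,1]$, and $\gamma_Y=1$ is no restriction.

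**(A2)** *(Lipschitz response functions.)* For all $u,v,v'$,
$$|h_u(v)-h_u(v')|\le\sum_iL_i|v_i-v_i'|,$$
where $L_i\in[0,\infty)$ and $L_i=0$ unless $i$ is a parent of $Y$.

**(A3)** *(Lipschitz tilts.)* For all $j,u,u'$ and $v_{\mathrm{pa}(j)}$, the map
$$v_j\mapsto\log\frac{f_j(v_j\mid v_{\mathrm{pa}(j)},u)}{f_j(v_j\mid v_{\mathrm{pa}(j)},u')}$$
is $\gamma_j$-Lipschitz. Here $\gamma_j\in[0,\infty]$, and $\gamma_j=\infty$ is no restriction.

Condition (A3) is a form of Rosenbaum's dose model, imposed on every variable. The Lipschitz-density condition of Zhang (2026) on $[0,1]$, with constant $b\le1$, implies it with $\gamma_j=4b$, because such densities are at least $1/2$.

The target is
$$\tau(x)=\mathbb E[Y_x]=\mathbb E_U\int h_U(v)\prod_{j\in S}f_j(v_j\mid v_{\mathrm{pa}(j)},U)\,dv_S,\qquad v_X=x .$$
Conditioning on baseline covariates changes only the law of $U$, so this also covers conditional average potential outcomes. The *identified set* $\Theta(x;P)$ consists of the values of $\tau(x)$ in models that satisfy (A1)–(A3) and have observational law $P$. Its *worst-case width* is
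$$W(x)=\sup_P\operatorname{diam}\Theta(x;P).$$

The law $P$ determines the joint density $p(v)$, the regression $\mu(v)=\mathbb E[Y\mid v]$, and the *nominal propensities* $p_j(v_j\mid v_{\mathrm{pa}(j)})$. We call any family $\mathbf p=(p_j)$ of positive continuous conditional densities a *network*, and write
$$\mathsf E_j\phi=\int\phi\,p_j\,dv_j,\qquad\langle\phi\rangle=\int\phi(x,v_S)\prod_{j\in S}p_j\,dv_S .$$
Thus $\langle\cdot\rangle$ is the interventional mean one would compute if there were no confounding.

Put $\rho_j=f_j/p_j$ and $\rho_A=\prod_{j\in A}\rho_j$. The log ratio in (A3) vanishes somewhere on $[0,1]$, so its absolute value is at most $\gamma_j$. Since $p_j$ is an average of $f_j$ over $u$,
$$|\log\rho_j|\le\gamma_j,\qquad\text{and}\qquad|\rho_A-1|\le2\sum_{j\in A}\gamma_j\ \text{ if }\ \sum_{j\in A}\gamma_j\le1. \tag{1}$$

### 2.1 Smoothness of Selection

Let
$$c_j=\tfrac14\gamma_Y\gamma_j,\qquad\Gamma=\sum_{j\in V}\gamma_j,\qquad\Lambda=\sum_iL_i,\qquad\varepsilon=\Gamma(\Lambda+\gamma_Y\Gamma).$$
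Call a function a *response* if it satisfies the inequality in (A2). A *selection term* for $j$ is a continuous function $\psi_j(v_j,v_{\mathrm{pa}(j)})$ that is $c_j$-Lipschitz in $v_j$ and has $\mathsf E_j\psi_j=0$. Under weak confounding, the regression is nearly a response plus one selection term per variable.

**Lemma 1.** *Under (A1)–(A3) with $\Gamma\le1$, let $g=\mathbb E_Uh_U$. There are selection terms $\psi_j$ such that*
$$\Big\|\mu-g-\sum_j\psi_j\Big\|_\infty\le\frac\varepsilon2,\qquad|\tau(x)-\langle g\rangle|\le2\varepsilon .$$

## 3 Min-Cut Bounds on Treatment Responses

A *$Y$-cut* consists of vertices of $V$ and arrows into $Y$ that together meet every directed path from $X$ to $Y$. It may contain treatments. Vertex $j$ costs $c_j$, and the arrow $i\to Y$ costs $L_i$. Let $\kappa_Y$ be the least total cost.

For sharp constants we also account for the dose. Put $\ell_j=\max\{x_j,1-x_j\}$ for $j\in X$ and $\ell_j=1$ for $j\in S$. Let $\kappa_Y(x)$ be the least total under the costs $\ell_jc_j$ and $\ell_iL_i$. Then $\kappa_Y/2\le\kappa_Y(x)\le\kappa_Y$.

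For $A,F\subseteq V$, let $R(A,F)$ be the set of vertices reachable from a treatment by a directed path lying entirely in $A\setminus F$. Paths of length zero count. Let $N(A,F)=A\setminus(F\cup R(A,F))$. By construction,
$$N(A,F)\text{ contains no treatment and no child of }R(A,F). \tag{2}$$

Each cut gives an adjustment formula. Take the vertex set $F$ of a cut attaining $\kappa_Y(x)$. Draw $V^*$ from the law $\langle\cdot\rangle$. Then redraw the variables in $R(V,F)$ in topological order, each from its nominal propensity given the current values of its parents. Call the result $\tilde V$.

**Lemma 2.** *For every network, response $g$ and selection terms $\psi_j$,*
$$\Big|\mathbb E\Big[g(\tilde V)+\sum_j\psi_j(\tilde V)\Big]-\langle g\rangle\Big|\le\kappa_Y(x).$$
*Consequently, under (A1)–(A3) with $\Gamma\le1$, we have $|\tau(x)-\mathbb E\mu(\tilde V)|\le\kappa_Y(x)+\frac52\varepsilon$.*

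For a single pair $X\to Y$, cutting the vertex gives $\mu(x)$ and cutting the arrow gives $\mathbb E[Y]$. These are the centres of the smooth-selection and smooth-response bounds of Kim et al. (2018).

### 3.1 Combined Bounds over All Cuts

Lem. 2 requires weak confounding, and its remainder can exceed the cut. To remove both limitations, we give every non-treatment variable its own cut.

For $r\in S$, an *$r$-cut* is a set $F\subseteq\{1,\dots,r-1\}$ that meets every directed path from $X$ to $r$. Let $\kappa_r$ be the least value of $\sum_{j\in F}\gamma_j$, attained at $F_r$. Let $\mathrm{De}(r)$ contain $r$ and its descendants in $V$ along paths that avoid $X$, and put $\omega_r=\sum_{i\in\mathrm{De}(r)}L_i$. Define
$$\Omega=(\kappa_Y\wedge\gamma_Y)+\sum_{r\in S}\bar\kappa_r\,\bar\gamma_r\,\bar\omega_r. \tag{3}$$
Each summand multiplies the cut between the treatments and $r$, the hidden influence on $r$, and a bound on the influence of $r$ on $Y$. Computing $\Omega$ takes at most $n$ maximum-flow computations.

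Define linear operators $T_A$ for $A\subseteq V$, starting from $T_\emptyset=I$. For nonempty $A$, let $r=\max A$ and $B=A\setminus\{r\}$, and set
$$T_A=\begin{cases}T_B\mathsf E_r+T_{R(B,F_r)}(I-\mathsf E_r),&r\in S\text{ and }\kappa_r<1,\\[2pt]T_B\mathsf E_r,&\text{otherwise.}\end{cases} \tag{4}$$
The purpose of $T_A$ is to turn $\rho_A$ approximately into $\rho_{A\cap S}$, in every latent stratum at once.

Let $w=p/\prod_jp_j$, and let $F_Y$ be the vertex set of a cut attaining $\kappa_Y$. Let
$$h^*(v)=\min_{v'}\Big[\mu(v')+\sum_iL_i|v_i-v_i'|\Big]$$
be the McShane envelope of the regression. The following quantity is computed from $P$ and the constants alone:
$$\hat\tau(x)=\langle h^*\,T_Vw\rangle+\mathbf 1\{\kappa_Y<\gamma_Y/4\}\,\big\langle T_{R(V,F_Y)}\big((\mu-h^*)w\big)\big\rangle. \tag{5}$$

**Theorem 3.** *Under (A1)–(A3), for every diagram, every $x$ and all values of the constants,*
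$$|\tau(x)-\hat\tau(x)|\le5\cdot30^n\,\Omega .$$

**Example 2.** For $X\to M\to Y$ with $\gamma_X=\infty$, $\gamma_M=0$, $\gamma_Y=1$ and $L_M>0$, we have $\Omega=0$ and $F_Y=\{M\}$. Eq. 5 becomes $\iint\mu(x',m)\,p(x')\,p(m\mid x)\,dx'\,dm$, the front-door formula. ∎

## 4 Sharpness Analysis

Every term of Eq. 3 is necessary.

**Theorem 4.** *Under (A1)–(A3), for every diagram, every $x$ and all values of the constants,*
$$\frac{\Omega}{500\,n^4\,4^n}\le W(x)\le10\cdot30^n\,\Omega .$$

In particular, the effect is identified at every compatible observational law if and only if $\Omega=0$. The laws used for the lower bound factorize according to the diagram without $U$, so the data give no sign of confounding.

### 4.1 Sharp Constants

Fix a network $\mathbf p$ and finite constants. Call a response $\psi$ *invisible* if it is also a sum $\sum_j\psi_j$ of selection terms. Such a pattern in the regression can be attributed either to causation or to selection. Define the linear program
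$$\kappa(x;\mathbf p)=\sup\{\langle\psi\rangle:\psi\text{ is invisible}\}.$$
For $s>0$, impose (A1)–(A3) with the constants $s\gamma_j$, $sL_i$ and $\gamma_Y$. Let $W_s(x;\mathbf p)$ be the supremum of $\operatorname{diam}\Theta(x;P)$ over laws $P$ whose nominal propensities are within a factor $e^{s\gamma_j}$ of $p_j$, for each $j$.

**Theorem 5.** *For every diagram, network $\mathbf p$, dose $x$ and finite constants,*
$$\lim_{s\to0}\frac{W_s(x;\mathbf p)}{s}=2\kappa(x;\mathbf p).$$

For a single pair, $\kappa(x;\mathbf p)=(L_X\wedge c_X)\,\mathbb E|X-x|$. Before clipping to the outcome range, this is the half-width of the bound of Zhang (2026) at a flat regression, with response constant $L_X$ and selection constant $c_X$. In a general diagram, cuts bound this program from above and flows produce invisible responses.

**Theorem 6 (max-flow min-cut).** *For every diagram, dose $x$ and finite constants, $\sup_{\mathbf p}\kappa(x;\mathbf p)=\kappa_Y(x)$. Moreover, under (A1)–(A3) with $\Gamma\le1$,*
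$$|W(x)-2\kappa_Y(x)|\le5\,\Gamma(\Lambda+\gamma_Y\Gamma).$$

The constant $5$ does not depend on the diagram. In the worst case, therefore, a long chain of weakly confounded mediators protects the analysis only as well as its best link, to leading order.

If the observed mechanisms are themselves Lipschitz in their parents, the flow is attenuated at each arrow. Fix $L_{ij}\ge0$, equal to zero unless $i\to j$ is an arrow with $j\in S$. Call $\mathbf p$ *$(L_{ij})$-Lipschitz* if, for each $j\in S$, the Wasserstein-1 distance between $p_j(\cdot\mid v)$ and $p_j(\cdot\mid v')$ is at most $\sum_iL_{ij}|v_i-v_i'|$. Define, in reverse topological order,
$$a_i=\min\Big\{c_i,\ L_i+\sum_jL_{ij}a_j\Big\}. \tag{6}$$

**Proposition 7.** *For finite constants, every $(L_{ij})$-Lipschitz network has $\kappa(x;\mathbf p)\le\sum_{j\in X}\ell_ja_j$. If $\sum_iL_{ij}<1$ for every $j$, this bound is the supremum over such networks.*

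### 4.2 Independent Hidden Causes

Now fix a family $\mathcal H$ of subsets of $V\cup\{Y\}$. Require $U=(U_H)_{H\in\mathcal H}$ to have independent components, with $U_H$ entering only the mechanisms of the variables in $H$. Two variables in a common $H$ are *siblings*. This covers every semi-Markovian diagram.

A *fan* is a directed path from a treatment to an endpoint $r$ such that every earlier vertex of the path is a sibling of $r$. The endpoint must be $Y$, or a vertex of $S$ with a directed path to $Y$ that avoids $X$.

**Theorem 8.** *Assume (A1)–(A3) with $\gamma_Y=\gamma_j=\gamma\le1/n$ for all $j$, and $L_i=1$ for all parents of $Y$. Let $W_{\mathcal H}(x)$ be the worst-case width over models with hidden structure $\mathcal H$. If there is a fan, then $W_{\mathcal H}(x)\asymp\gamma^2$. Otherwise $W_{\mathcal H}(x)=O(\gamma^3)$, with a constant depending only on $n$.*

For example, $X\to M\to Y$ with $X\leftrightarrow Y$ and $M\leftrightarrow Y$ contains a fan. Removing either confounder makes the effect identifiable, yet the width has the same order as for a directly confounded pair. The diagram $Z\to X\to Y$, $Z\to Y$, $X\leftrightarrow Z\leftrightarrow Y$ is also non-identifiable. It has no fan, so its width is $O(\gamma^3)$.

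## 5 Worked Examples

The table evaluates Thm. 4 for four designs. We take $\gamma_Y=1$ and all finite constants at most $1$.

| Design | Order of $W(x)$ |
|---|---|
| Single pair $X\to Y$ | $\gamma_X\wedge L_X$ |
| Leaky front door: $X\to M\to Y$, $X\to Y$, $\gamma_X=\infty$ | $L_X+(\gamma_M\wedge L_M)$ |
| Chain $X=V_1\to\dots\to V_n\to Y$ | $(L_n\wedge\min_j\gamma_j)+L_n\sum_{r\ge2}\gamma_r\min_{j<r}\gamma_j$ |
| Two stages: $X_1\to Z\to X_2$, all parents of $Y$, $\gamma_Z=\infty$ | $(\gamma_{X_1}\wedge(L_{X_1}+L_Z))+(\gamma_{X_2}\wedge L_{X_2})$ |

The third row gives the orders stated in Ex. 1.

## 6 Conclusions

Under (A1)–(A3), minimum cuts give the order of the worst-case identification error in every acyclic diagram. When the Lipschitz constants are small, a single cut gives its exact leading term.

The results have limits. Sharpness refers to the worst observational law, either globally or near a given network, and a particular law can have a smaller identified set. The factors in Thms. 3 and 4 are exponential in $n$ and have not been optimized. Unlike Zhang (2026), we assume positive densities. We do not treat estimation from finite samples.

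## A Related Work

**Smoothness bounds.** Kim et al. (2018) introduce smooth treatment response and smooth treatment selection. Zhang (2026) derives both from Lipschitz mechanisms and finds the identified set under them at each observational law. We take from that paper the mechanism-level viewpoint, the trade-off between two costs, and the use of the envelope of McShane (1934). Neither paper uses a diagram among further observed variables.

**Sensitivity analysis.** For one variable, (A3) is the Rosenbaum model of Dalal and Tchetgen Tchetgen (2025) with sensitivity function $e^{\gamma|t-t'|}$. It is known that the bias for a single pair is bounded by a product of two strengths; see, for example, Assaad et al. (2021). Jiang et al. (2023) instead bound the entropy of the confounder. Frauen et al. (2023) give sharp bounds with mediators, in a model that excludes hidden mediator–outcome confounding. That confounding is what the flows in Thm. 6 exploit. Glynn and Kashin (2018) derive bias formulas for front-door adjustment. In linear models, Cinelli et al. (2019) treat general diagrams, and Ding and Miratrix (2015) observe that M-bias is of higher order. Thm. 8 is a nonparametric counterpart of that observation for all diagrams.

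**Optimization-based bounds.** Zhang et al. (2022) and Bellot (2026) express discrete bounds as polynomial or linear programs. Zeitler and Silva (2022) encode weak directed and bidirected edges in a linear relaxation. Tan et al. (2024) prove consistency of neural methods for Lipschitz models. These works do not give the width as a formula in the diagram and the confounding strengths.

**Identification and local analysis.** Eq. 4 is a linearized form of the factorization and marginalization steps of Tian and Pearl (2002). Its product-form remainder resembles that of doubly robust estimators (Bang and Robins, 2005). Schulman and Srivastava (2016) study the numerical stability of identification formulas. The program in Thm. 5 is a modulus of continuity in the sense of Donoho (1994), a device used for local sensitivity analysis by Armstrong and Kolesár (2021).

## B Proofs

We use two classical facts.

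- *Grüss's inequality.* If two random variables lie in intervals of lengths $a$ and $b$, their covariance is at most $ab/4$ in absolute value.
- *Max-flow min-cut* (Ford and Fulkerson, 1956). In a finite directed graph with capacities on vertices and arrows, consider nonnegative weights on source-to-sink paths whose load on each vertex and arrow is at most its capacity. The largest total weight equals the least capacity of a set meeting all such paths.

### B.1 Selection terms and a single cut

**Proof of Lemma 1.** Let $k(u)=h_u(0)$, so that $|h_u-k(u)|\le\Lambda$. Since $\langle\rho_S\rangle=1$ in every stratum,
$$\tau(x)-\langle g\rangle=\mathbb E_U\big\langle(h_U-k(U))(\rho_S-1)\big\rangle .$$
By Eq. 1, this is at most $2\Gamma\Lambda\le2\varepsilon$ in absolute value.

Fix $v$, and put $\lambda_j=\log\rho_j$ and $\lambda=\sum_j\lambda_j$. As a function of $u$, $\lambda$ lies in an interval of length $\Gamma$. Let $m(t)$ be the mean of $h_U(v)$ when the law of $U$ is tilted by $e^{t\lambda}$. Then $m(0)=g(v)$ and $m'(0)=\operatorname{Cov}(h_U(v),\lambda)$. Bayes' rule gives $m(1)=\mu(v)$. Under the tilted law,
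$$|m''(t)|=\big|\mathbb E[(h-\mathbb Eh)(\lambda-\mathbb E\lambda)^2]\big|\le\gamma_Y\Gamma^2/4 .$$
By Grüss's inequality, replacing $h_U(v)$ by $k(U)$ changes the covariance by at most $\Gamma\Lambda/2$. So, with $\psi_j^0=\operatorname{Cov}(k(U),\lambda_j)$,
$$\Big\|\mu-g-\sum_j\psi_j^0\Big\|_\infty\le\frac{\gamma_Y\Gamma^2}8+\frac{\Gamma\Lambda}2 .$$

By (A3), the increment of $\lambda_j$ between $v_j$ and $v_j'$ lies, as a function of $u$, in an interval of length $\gamma_j|v_j-v_j'|$. Hence $\psi_j^0$ is $c_j$-Lipschitz in $v_j$. Also
$$\mathsf E_j\lambda_j=-\mathsf E_j(e^{\lambda_j}-1-\lambda_j)\in[-\gamma_j^2,0],$$
so $|\mathsf E_j\psi_j^0|\le\gamma_Y\gamma_j^2/4$. The functions $\psi_j=\psi_j^0-\mathsf E_j\psi_j^0$ are selection terms. The total error is at most $\frac38\gamma_Y\Gamma^2+\frac12\Gamma\Lambda\le\varepsilon/2$. ∎

**Proof of Lemma 2.** Write $R=R(V,F)$ and $N=N(V,F)$. We bound each selection term.

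- For $j\in R$, the variable $\tilde V_j$ is drawn from $p_j(\cdot\mid\tilde V_{\mathrm{pa}(j)})$, so $\mathbb E\psi_j(\tilde V)=0$.
- For $j\in N$, Eq. 2 shows that $j\in S$ and that neither $j$ nor its parents are redrawn. So $\mathbb E\psi_j(\tilde V)=\langle\psi_j\rangle=0$.
- For $j\in F$, centring and the Lipschitz property give $|\psi_j(\tilde V)|\le c_j\max\{\tilde V_j,1-\tilde V_j\}\le\ell_jc_j$.

Also $|g(\tilde V)-g(V^*)|\le\sum_{i\in R}\ell_iL_i$. Every arrow from $R$ to $Y$ belongs to the cut, so these errors total at most $\kappa_Y(x)$. The second claim follows from Lem. 1. ∎

### B.2 Combined bounds

Fix a stratum $u$, and put $\sigma_A=\prod_{j\in A}(1+\rho_j)$. The operator $T_A$ is a signed sum of compositions of the $\mathsf E_j$ with $j\in A$. It therefore commutes with multiplication by any function that does not depend on $v_A$.

In the first case of Eq. 4, write $F=F_r\cap B$, $R=R(B,F_r)$ and $N=N(B,F_r)$. These sets partition $B$. Since $F_r$ is an $r$-cut, $r$ has no parent in $R$. Together with Eq. 2, this shows that
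$$\rho_j\text{ does not depend on }v_R\quad\text{for }j\in N\cup\{r\}. \tag{7}$$

**Lemma 9.** *If $|\phi|\le\sigma_A$, then $|T_A\phi|\le5^{|A|}\sigma_{A\cap S}$.*

*Proof.* We induct on $|A|$; the empty case is trivial. Since $\sigma_B$ does not depend on $v_r$ and $\mathsf E_r\rho_r=1$, we have $|\mathsf E_r\phi|\le2\sigma_B$. Hence $|T_B\mathsf E_r\phi|\le2\cdot5^{|B|}\sigma_{A\cap S}$.

In the first case of Eq. 4, each $j\in F$ has $\gamma_j<1$, so $1+\rho_j\le4$. Thus
$$|(I-\mathsf E_r)\phi|\le3\sigma_A\le3\cdot4^{|F|}\,\sigma_{N\cup\{r\}}\,\sigma_R .$$
By Eq. 7 and induction,
$$|T_R(I-\mathsf E_r)\phi|\le3\cdot4^{|F|}5^{|R|}\,\sigma_{N\cup\{r\}}\,\sigma_{R\cap S}\le3\cdot5^{|B|}\sigma_{A\cap S}.$$
Adding the two bounds proves the claim. ∎

Let $D_A=T_A\rho_A-\rho_{A\cap S}$. An *$A$-term* is a function $b\,(\rho_r-1)\,\rho_J$ in which $r\in A\cap S$, $J\subseteq\{j\in A\cap S:j>r\}$, the factor $b$ depends only on $v_1,\dots,v_{r-1}$, and
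$$|b|\le5^n\,\bar\kappa_r\,\sigma_{\{j\in A\cap S\,:\,j<r\}} .$$
An $A$-term is an $A'$-term for every $A'\supseteq A$. If $N'\subseteq S\setminus A$, then $\pm\rho_{N'}$ times an $A$-term is an $(A\cup N')$-term: the factors before $r$ go into $b$, and the others go into $\rho_J$.

**Lemma 10.** *$D_A$ is a sum of at most $(3^{|A|}-1)/2$ $A$-terms. Consequently, if $|k|\le1$, $k/2$ is a response, and $N'\subseteq S\setminus A$, then*
$$|\langle k\,\rho_{N'}D_A\rangle|\le30^n\,\Omega .$$

*Proof.* We induct on $|A|$, using $D_\emptyset=0$ and $\mathsf E_r\rho_A=\rho_B$. If $r\in X$, then $D_A=D_B$. If $r\in S$ and $\kappa_r\ge1$, then $D_A=D_B-(\rho_r-1)\rho_{B\cap S}$, which adds one $A$-term.

In the remaining case,
$$(I-\mathsf E_r)\rho_A=(\rho_r-1)\rho_N\rho_R\rho_F,\qquad\rho_{A\cap S}=\rho_{B\cap S}+(\rho_r-1)\rho_N\rho_{R\cap S}\rho_{F\cap S}.$$
Eq. 7 then gives
$$D_A=D_B+(\rho_r-1)\rho_ND_R+(\rho_r-1)\rho_N\Big[T_R\big(\rho_R(\rho_F-1)\big)-\rho_{R\cap S}(\rho_{F\cap S}-1)\Big]. \tag{8}$$
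The bracket depends only on $v_1,\dots,v_{r-1}$. By Eq. 1 and Lem. 9, its absolute value is at most $2\kappa_r(5^{|R|}+1)\sigma_{R\cap S}\le5^n\kappa_r\sigma_{R\cap S}$. So the last summand is an $A$-term. Each term of $D_R$ yields two $A$-terms in the middle summand. The count is at most $3\cdot\frac{3^{|B|}-1}2+1=\frac{3^{|A|}-1}2$.

For the second claim, $\rho_{N'}D_A$ is a sum of at most $3^n/2$ $V$-terms. Take one of them, $b(\rho_r-1)\rho_J$. Let $k^r$ be $k$ with the coordinates in $\mathrm{De}(r)$ set to zero, so that $|k-k^r|\le2\bar\omega_r$.

In $\langle k^rb(\rho_r-1)\rho_J\rangle$, the variables of $\mathrm{De}(r)$ occur only in the kernels of $\mathrm{De}(r)$. Integrate them from last to first. Each kernel after $r$ is $p_j$ or $f_j$ and integrates to one. The kernel at $r$ is $f_r-p_r$ and integrates to zero. So this integral vanishes.

Next, $\int|f_r-p_r|\,dv_r\le2\bar\gamma_r$ and $\mathsf E_j(1+\rho_j)=2$. Integrating all variables from last to first gives
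$$\big|\langle(k-k^r)\,b\,(\rho_r-1)\rho_J\rangle\big|\le2\bar\omega_r\cdot2\bar\gamma_r\cdot5^n\bar\kappa_r\cdot2^{n-1}\le2\cdot10^n\,\Omega .$$
Summing over the terms proves the claim. ∎

**Proof of Theorem 3.** The envelope $h^*$ is a response with values in $[0,1]$. Since $|\mu-h_u|\le\gamma_Y$ and $h_u$ is a response, $|h^*-h_u|\le\gamma_Y$ for every $u$. Put $k=h_u-h^*$.

We have $w=\mathbb E_U\rho_V$ and $(\mu-h^*)w=\mathbb E_U[k\rho_V]$. Write $F=F_Y$, $R=R(V,F)$ and $N=N(V,F)$. By linearity and Fubini's theorem, $\hat\tau(x)-\tau(x)$ is the mean over $U$ of
$$\langle h^*D_V\rangle+\big\langle\mathbf 1\{\kappa_Y<\gamma_Y/4\}\,T_R(k\rho_V)-k\rho_S\big\rangle. \tag{9}$$
By Lem. 10, the first summand is at most $30^n\Omega$ in absolute value. If $\kappa_Y\ge\gamma_Y/4$, the second is at most $\gamma_Y\le4\Omega$, and we are done.

Otherwise $\sum_{j\in F}\gamma_j<1$ and $\kappa_Y\le\Omega$. Let $k^0$ be $k$ with $v_R$ set to zero. Define $e=k\rho_F-k^0$ and $e'=k\rho_{F\cap S}-k^0$. Every arrow from $R$ to $Y$ is in the cut, so Eq. 1 gives
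$$|e|,\ |e'|\le2\gamma_Y\sum_{j\in F}\gamma_j+2\sum_{i\in R}L_i\le8\kappa_Y .$$
Neither $k^0$ nor $\rho_N$ depends on $v_R$. Therefore
$$T_R(k\rho_V)-k\rho_S=k^0\rho_ND_R+\rho_N\big[T_R(e\rho_R)-e'\rho_{R\cap S}\big]. \tag{10}$$
By Lem. 10, the first part contributes at most $30^n\Omega$. By Lem. 9, the second contributes at most $8\kappa_Y(10^n+1)\le3\cdot30^n\Omega$. The total is at most $5\cdot30^n\Omega$. ∎

### B.3 Sharpness of the order

**Lemma 11.** *Let $j_0\to\dots\to j_{m-1}\to r$ be a directed path whose only treatment is $j_0$. Let $0<\alpha\le1$ satisfy $\gamma_{j_t}\ge\alpha$ for all $t<m$.*

*(a) If $r\in S$ and $i\in\mathrm{De}(r)$, then $W(x)\ge\alpha\,\bar\gamma_r\bar L_i/(500\,n\,4^n)$.*

*(b) If $r=Y$ and $L_{j_{m-1}}\ge\alpha\gamma_Y/2$, then $W(x)\ge\alpha\gamma_Y/(10\,n\,4^n)$.*

*The witnessing models use independent hidden signs, one shared by each pair $\{j_t,r\}$.*

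*Proof.* In case (a), extend the path within $S$ as $r=j_m\to\dots\to j_q=i$, where $q\le n-1$. Write $v_t$ for $v_{j_t}$. Variables off the path are independent and uniform, and $Y$ is binary.

Put $\zeta(z)=\cos2\pi(z-x_{j_0})$ and $K(z\mid z')=1+\frac12\zeta(z)\zeta(z')$. Then $K$ is a positive conditional density, and $\int K(z\mid z')\zeta(z)\,dz=\zeta(z')/4$.

Let $\eta=\alpha/20$ and $\eta_t=\eta\,4^{t-m+1}$. Let $e_0=\zeta(v_0)$ and $e_t=\zeta(v_t)-\zeta(v_{t-1})/4$ for $t\ge1$. With independent uniform signs $U_0,\dots,U_{m-1}$, set
$$f_{j_0}=1+U_0\eta_0e_0,\qquad f_{j_t}=K(v_t\mid v_{t-1})\,(1+U_t\eta_te_t)\quad(0<t<m).$$
These are positive densities. Their log ratios between strata have slope at most $4\pi\eta/(1-16^{-2})\le\alpha$.

Given $v_0,\dots,v_{m-1}$, the sign $U_t$ has mean $\eta_te_t$. These means telescope to $\eta\zeta(v_{m-1})$. Hence
$$\xi=\frac1m\Big(\sum_{t<m}U_t-\eta\,\zeta(v_{m-1})\Big)$$
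has observational conditional mean zero given $v_0,\dots,v_{m-1}$. Under $\mathrm{do}(x)$, the signs have mean zero and $v_1,\dots,v_{m-1}$ follow the kernel $K$. So the interventional mean of $\xi$ is $-\eta\,4^{1-m}/m$. Also $|\xi|\le1.05$, and $\xi$ varies by at most $2$ across strata.

(a) Define two models by
$$f_r^\pm=1\pm\frac{\bar\gamma_r}{20}\,\xi\,\zeta(v_m),\qquad f_{j_t}=K(v_t\mid v_{t-1})\quad(m<t\le q),\qquad h=\frac12+\frac{\bar L_i}{20}\,\zeta(v_q).$$
The log ratios of $f_r^\pm$ have slope at most $4\pi(\bar\gamma_r/20)/0.94^2\le\gamma_r$, so (A1)–(A3) hold. In both models $V_r$ is observationally uniform and independent of the earlier path variables. The observational laws therefore coincide. The two values of $\tau(x)$ differ by
$$2\cdot\frac{\bar L_i}{20}\cdot4^{m-q}\cdot\frac{\bar\gamma_r}{40}\cdot\frac{\eta\,4^{1-m}}m\ \ge\ \frac{\alpha\,\bar\gamma_r\bar L_i}{500\,n\,4^n}.$$

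(b) Take $h^\pm=\frac12\pm\frac14\gamma_Y\xi$. Condition (A1) holds, and the slope in $v_{m-1}$ is at most $\pi\alpha\gamma_Y/40\le L_{j_{m-1}}$. Both models have $\mu\equiv1/2$. Their values of $\tau(x)$ differ by $\gamma_Y\eta\,4^{1-m}/(2m)\ge\alpha\gamma_Y/(10\,n\,4^n)$. ∎

**Proof of Theorem 4.** The upper bound follows from Thm. 3. Eq. 3 has at most $n$ terms, so it suffices to show that each positive term is at most $500\,n^34^n\,W(x)$.

Take a positive term indexed by $r\in S$. The vertices $j<r$ with $\gamma_j<\bar\kappa_r/n$ have total weight less than $\kappa_r$, so some path from $X$ to $r$ avoids them. Start this path at its last treatment. Some $i\in\mathrm{De}(r)$ has $\bar L_i\ge\bar\omega_r/n$. Apply Lem. 11(a) with $\alpha=\bar\kappa_r/n$.

Now let $t=\kappa_Y\wedge\gamma_Y>0$. The vertices and arrows into $Y$ that cost less than $t/(2n)$ have total cost less than $\kappa_Y$, so some path from $X$ to $Y$ avoids them. Start it at its last treatment, and apply Lem. 11(b) with $\alpha=t/(n\gamma_Y)$. ∎

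**The first claim of Example 1.** Let $U$ be a uniform sign, $\eta=\delta/40$ and $f_X=1+U\eta\zeta$. Let both mediators follow the kernel $K$, and let $Y$ be binary with $h^\pm=\frac12\pm\frac14(U-16\eta\,\zeta(m_2))$. Both models satisfy the assumptions and have $\mathbb E[Y\mid X]=1/2$. Their values of $\tau(x)$ differ by $\eta/2=\delta/80$. ∎

### B.4 Sharp constants

**Lemma 12 (Realization).** *Let $\Gamma\le1$, and let $\psi$ be invisible for $\mathbf p$. There are two models satisfying (A1)–(A3), with the same observational law and with $|\log(f_j/p_j)|\le\gamma_j$ for all $j$, whose values of $\tau(x)$ differ by at least $2\langle\psi\rangle-2\gamma_Y\Gamma^2$.*

*Proof.* If $\gamma_Y=0$, then $\psi=0$ and the claim is trivial. Otherwise put $\phi_j=4\psi_j/\gamma_Y$ and $\Psi=\sum_j\phi_j=4\psi/\gamma_Y$. Each $\phi_j$ is centred and $\gamma_j$-Lipschitz in $v_j$, so $|\Psi|\le\Gamma$.

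Fix $j$ and its parent values, and let $M(\theta)=\mathsf E_je^{\theta\phi_j}$. By Jensen's inequality $M\ge1=M(0)$. So some $t\in[0,1]$ solves $M(1-t)=M(-t)$. Let $U$ be uniform on $\{0,1\}$, and set
$$f_j(\cdot\mid v_{\mathrm{pa}(j)},u)=p_j\,e^{(u-t)\phi_j}/M(-t).$$
This is a density for both values of $u$.

At parent values where $\phi_j\not\equiv0$, the function $\log M$ is strictly convex, so $t$ is unique and varies continuously. Near parent values where $\phi_j\equiv0$, the ratio $f_j/p_j$ tends uniformly to one. Thus $f_j$ is continuous. The function $\log(f_j/p_j)$ is $\gamma_j$-Lipschitz in $v_j$ and vanishes somewhere, so its absolute value is at most $\gamma_j$. The log ratio between the two strata is $\phi_j$, so (A3) holds.

The joint likelihood ratio between the strata is exactly $e^\Psi$. Hence
$$P(U=1\mid v)=\tfrac12+\tfrac12\tanh(\Psi/2),$$
which depends only on the parents of $Y$. With $\beta=\gamma_Y/(1+\Gamma/2)$, let $Y$ be binary with
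$$h_u^\pm(v)=\tfrac12\pm\beta\,\big(P(U=1\mid v)-u\big).$$
Since $|P(U=1\mid v)-u|\le\frac12+\frac\Gamma4$, (A1) holds. The slope in $v_i$ is at most $\beta L_i/\gamma_Y$, so (A2) holds. Both models have $\mu\equiv1/2$, so their observational laws agree.

The two values of $\tau(x)$ differ by $\beta$ times the interventional mean of $\tanh(\Psi/2)$. We make three replacements.

- Replacing $\beta$ by $\gamma_Y$ costs at most $\gamma_Y\Gamma^2/4$.
- Replacing the interventional mean by $\langle\cdot\rangle$ costs at most $\gamma_Y\Gamma^2$, since the density ratio is within $2\Gamma$ of one.
- Replacing $\tanh(\Psi/2)$ by $\Psi/2$ costs at most $\gamma_Y\Gamma^3/24$.

What remains is $\gamma_Y\langle\Psi\rangle/2=2\langle\psi\rangle$. ∎

**Proof of Theorem 5.** If $\psi$ is invisible, then $s\psi$ is invisible for the scaled constants. Nominal propensities are averages of latent ones. So Lem. 12 gives $\liminf_{s\to0}W_s/s\ge2\kappa(x;\mathbf p)$.

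Conversely, take a sequence $s\to0$ and, for each $s$, two models with a common law $P_s$ of the permitted kind. Apply Lem. 1 to both, obtaining $(g,\psi_j)$ and $(g',\psi_j')$. Put
$$\chi^s=\frac{g-g'}{2s},\qquad\chi_j^s=\frac{\psi_j'-\psi_j}{2s}.$$
Then $\chi^s$ is a response for the unscaled constants. Each $\chi_j^s$ is a function of $(v_j,v_{\mathrm{pa}(j)})$ that is bounded by $c_j$ and $c_j$-Lipschitz in $v_j$. The nominal propensities of $P_s$ are within a factor $1+O(s)$ of $\mathbf p$. So, with $\mathsf E_j$ and $\langle\cdot\rangle$ now taken for $\mathbf p$, we have uniformly
$$\chi^s=\sum_j\chi_j^s+O(s),\qquad\mathsf E_j\chi_j^s=O(s),\qquad\frac{\tau(x)-\tau'(x)}s=2\langle\chi^s\rangle+O(s).$$
The first two relations give
$$\chi_j^s=(I-\mathsf E_j)\,\mathsf E_{j+1}\cdots\mathsf E_n\,\chi^s+O(s).$$
By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\chi^s$ converges uniformly to a response $\chi$. Each $\chi_j^s$ then converges uniformly to a selection term, and these terms sum to $\chi$. So $\chi$ is invisible, and $(\tau(x)-\tau'(x))/s\to2\langle\chi\rangle\le2\kappa(x;\mathbf p)$. ∎

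**Lemma 13.** *Let $a_j\in[0,c_j]$. Let $\beta_{ij}\ge0$ vanish unless $i\to j$ is an arrow with $j\in S$. Suppose that, for all $i$ and $j$,*
$$\sum_i\beta_{ij}\ell_i<1,\qquad0\le a_i-\sum_j\beta_{ij}a_j\le L_i .$$
*Then the supremum of $\kappa(x;\mathbf p)$ over $(\beta_{ij})$-Lipschitz networks is at least $\sum_{j\in X}\ell_ja_j$.*

*Proof.* Put $t_j=v_j$ for $j\in S$ and $t_j=\ell_j-|v_j-x_j|$ for $j\in X$. Each $t_j$ is $1$-Lipschitz with range $[0,\ell_j]$.

Choose $\theta\in(0,1)$ with $\theta\ge\sum_i\beta_{ij}\ell_i$ for all $j$. Choose $b>0$ so that the densities proportional to $e^{\mp bz}$ on $[0,1]$ have means $(1\mp\theta)/2$. For $j\in S$, let $p_j$ be the mixture of these two densities with mean $(1-\theta)/2+\sum_i\beta_{ij}t_i$. These mixtures are stochastically ordered, so their Wasserstein distance is the difference of their means. The network is therefore $(\beta_{ij})$-Lipschitz. For $j\in X$, let $p_j$ be a positive continuous density that ignores the parents.

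The functions $\psi_j=a_j(t_j-\mathsf E_jt_j)$ are selection terms. Their sum $\psi$ equals $\sum_i(a_i-\sum_j\beta_{ij}a_j)\,t_i$ plus a constant, which is a response. So $\psi$ is invisible, and
$$\langle\psi\rangle=\sum_{j\in X}a_j(\ell_j-\mathsf E_jt_j).$$
Finally, concentrate each treatment density near a zero of $t_j$. ∎

**Proof of Theorem 6.** For invisible $\psi$, apply Lem. 2 to the response $\psi$ and the selection terms $-\psi_j$. This gives $\kappa(x;\mathbf p)\le\kappa_Y(x)$.

For the converse, give vertex $j$ capacity $\ell_jc_j$, the arrow $i\to Y$ capacity $\ell_iL_i$, and all other arrows infinite capacity. By max-flow min-cut, there are feasible path weights from $X$ to $Y$ with total $\kappa_Y(x)$. Start each path at its last treatment, which only lowers the loads. Let $\nu_j$, $\nu_{ij}$ and $\nu_{iY}$ be the loads on vertices and arrows. Then
$$\nu_i=\nu_{iY}+\sum_{j\in S}\nu_{ij},\qquad\nu_j=\sum_i\nu_{ij}\ \ (j\in S),\qquad\sum_{j\in X}\nu_j=\kappa_Y(x).$$
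For $\theta\in(0,1)$, put
$$a_j=\theta^{n-j}\frac{\nu_j}{\ell_j},\qquad\beta_{ij}=\theta^{j-i}\frac{\nu_{ij}}{\ell_i\nu_j},$$
with $\beta_{ij}=0$ when $\nu_{ij}=0$. Then $a_j\le c_j$ and $\sum_i\beta_{ij}\ell_i\le\theta$. Also
$$a_i-\sum_j\beta_{ij}a_j=\theta^{n-i}\nu_{iY}/\ell_i\in[0,L_i].$$
Apply Lem. 13 and let $\theta\to1$. This proves the first claim.

When $\Gamma\le1$, Lem. 12 now gives $W(x)\ge2\kappa_Y(x)-2\gamma_Y\Gamma^2$, and Lem. 2 gives $W(x)\le2\kappa_Y(x)+5\varepsilon$. ∎

**Proof of Proposition 7.** Let $F=\{j:a_j=c_j\}$. Construct $V^*$, $V'$ and $\tilde V$ in topological order as follows.

- Draw $V_j'$ from $p_j(\cdot\mid\tilde V_{\mathrm{pa}(j)})$.
- For $j\in X$, set $V_j^*=x_j$. For $j\in S$, draw $V_j^*$ from $p_j(\cdot\mid V^*_{\mathrm{pa}(j)})$, using the quantile coupling with $V_j'$.
- Set $\tilde V_j=V_j^*$ if $j\in F$, and $\tilde V_j=V_j'$ otherwise.

Put $d_j=\mathbb E|V_j^*-V_j'|$. Then $d_j\le\ell_j$ for $j\in X$, and $d_j\le\sum_{i\notin F}L_{ij}d_i$ for $j\in S$. For invisible $\psi$,
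$$\langle\psi\rangle=\mathbb E[\psi(V^*)-\psi(\tilde V)]+\sum_j\mathbb E\psi_j(\tilde V)\le\sum_{i\notin F}L_id_i+\sum_{j\in F}c_jd_j .$$
By Eq. 6, the right side equals
$$\sum_ja_jd_j-\sum_{j\in S}a_j\sum_{i\notin F}L_{ij}d_i\le\sum_{j\in X}\ell_ja_j .$$
For sharpness, choose $\theta_i\in[0,1]$ with $a_i=\theta_i(L_i+\sum_jL_{ij}a_j)$, and apply Lem. 13 with $\beta_{ij}=\theta_iL_{ij}$. ∎

### B.5 Independent hidden causes

**Proof of Theorem 8.** Implied constants depend only on $n$. Since $\Omega=O(\gamma^2)$, Thm. 3 gives $W_{\mathcal H}(x)=O(\gamma^2)$.

If there is a fan, start it at its last treatment and apply Lem. 11 with $\alpha=\gamma$. Place each sign $U_t$ in a hidden variable shared by $j_t$ and $r$. The two models then have hidden structure $\mathcal H$, so $W_{\mathcal H}(x)\asymp\gamma^2$.

Suppose there is no fan. We choose cuts as follows.

- For $r\in S$ with $\omega_r>0$, let $F_r$ be the non-siblings of $r$ that precede it. This is an $r$-cut, since a path avoiding it would be a fan.
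- For the other $r\in S$, let $F_r=\{1,\dots,r-1\}$.
- Let $F_Y$ be the non-siblings of $Y$. This is a $Y$-cut with no arrows.

Use these cuts in Eqs. 4 and 5. Take the first case of Eq. 4 for every $r\in S$, and set the indicator in Eq. 5 to one. The identities in Eqs. 8–10 used only the cut property, so they still hold.

Each $T_A$ has norm at most $3^n$ for the supremum norm, and $\rho_j-1=O(\gamma)$. By Eq. 8 and induction, $D_A=O(\gamma^2)$. Applying Eq. 8 to the sets $\{1,\dots,r\}$ then gives
$$D_V=\sum_{r\in S}(\rho_r-1)\,b_r+O(\gamma^3),\qquad b_r=\sum_{j\in F_r}T_{R_r}(\rho_j-1)-\sum_{j\in F_r\cap S}(\rho_j-1),$$
where $R_r=R(\{1,\dots,r-1\},F_r)$. Define $b_Y$ in the same way from $F_Y$ and $R(V,F_Y)$. The outcome has no parent in $R(V,F_Y)$, so $k^0=k=O(\gamma)$ in Eq. 10. The right side of that equation is therefore $k\,b_Y+O(\gamma^3)$.

Next, $\mathbb E_U(\rho_j-1)=O(\gamma^2)$ uniformly. Indeed, $\rho_j-1$ is $O(\gamma)$ and has mean zero under the law of $U$ given $V_{\mathrm{pa}(j)}$. That law has density $1+O(\gamma)$ relative to the law of $U$. Hence $\mathbb E_Ub_r$ and $\mathbb E_Ub_Y$ are $O(\gamma^2)$.

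If $\omega_r=0$, then $h^*$ does not depend on $v_{\mathrm{De}(r)}$, and $\langle h^*(\rho_r-1)b_r\rangle=0$ as in Lem. 10. If $\omega_r>0$, then $\rho_r$ and $b_r$ depend on disjoint sets of independent hidden variables. The mean of $(\rho_r-1)b_r$ then factorizes and is $O(\gamma^3)$. The same holds for $k\,b_Y$.

By Eq. 9, $\hat\tau(x)-\tau(x)=O(\gamma^3)$ in every model with hidden structure $\mathcal H$. Since $\hat\tau(x)$ is determined by the observational law, $W_{\mathcal H}(x)=O(\gamma^3)$. ∎
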